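# Adaptive cubic regularisation with a vanishing weight: a sharp convergence threshold, and optimal complexity near the iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\mathcal O(\epsilon^{-3/2})$ bound of Cartis, Gould and Toint for adaptive cubic regularisation (ARC) assumes that the regularisation weight stays away from zero. We determine what this assumption is needed for, when the objective is bounded below, its Hessian is Lipschitz continuous, and exact Hessians are used.

If the weight at the $j$th successful iteration is kept above a nonincreasing sequence $\mu_j$, then $\liminf\|g_k\|=0$ is guaranteed if and only if $\sum_j(\mu_j/j^3)^{1/4}=\infty$. In particular, halving the weight after every very successful step can keep the gradient away from zero forever.

Nevertheless, with no lower bound on the weight and globally minimized models, $\mathcal O(\epsilon^{-1}\delta^{-1}+\epsilon^{-3/2})$ successful iterations bring an iterate within distance $\delta$ of a point with gradient norm at most $\epsilon$. This is sharp for $\delta$ up to order $\sqrt\epsilon$. A termination test that leaves the iterates unchanged returns such a point after $\mathcal O(\epsilon^{-3/2})$ successful iterations and logarithmically many extra gradients. If the gradient is also Lipschitz continuous, these upper bounds hold for Lanczos steps with the original inner stopping rule. The same test gives an $\mathcal O(\epsilon^{-3/2})$ bound for the classical Newton trust-region method with exact steps.

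## 1 Introduction

The ARC method of Cartis, Gould and Toint [4, 5] minimizes a smooth function $f:\mathbb R^n\to\mathbb R$ by computing, at each iterate $x_k$, a step from the model

$$m_k(s)=f(x_k)+q_k(s)+\tfrac13\sigma_k\|s\|^3,\qquad q_k(s)=g_k^Ts+\tfrac12s^TH_ks. \tag{1.1}$$

Here $g_k=g(x_k)$ and $H_k=H(x_k)$ are the gradient and Hessian of $f$, and norms are Euclidean. The weight $\sigma_k$ is raised after a poor step and may be lowered after a good one.

Two bounds on the work needed to reach $\|g_k\|\le\epsilon$ are proved in [5], and they treat the weight differently. The $\mathcal O(\epsilon^{-2})$ bound lets it decay geometrically. The $\mathcal O(\epsilon^{-3/2})$ bound requires

$$\sigma_k\ge\sigma_{\min}>0, \tag{1.2}$$

and its constant grows like $1/\sigma_{\min}$. Condition (1.2) makes the method keep regularising even when its model has been accurate at every step. How fast may the weight tend to zero, and what is lost when it does?

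Earlier work suggests that much is lost. As the weight vanishes, ARC approaches Newton's method. That method can need essentially $\epsilon^{-2}$ iterations, even inside a trust region [3, 6], whereas the optimal dimension-independent order is $\epsilon^{-3/2}$ [2, 20]. The optimal order has therefore been obtained by keeping (1.2), or by changing the steps, the acceptance test or the parameter updates [1, 9, 10]. Hamad and Hinder [15] and Fang, Marumo and Takeda [13] design such methods that also depend optimally on an unknown Lipschitz constant $L$ of the Hessian. Jiang, Marumo, Jiang and Takeda [18] prove that, in a class containing the conventional trust-region methods, no single method attains the optimal bound up to a constant for all tolerances. The effect of unbounded model Hessians has been studied by Powell [21] and by Leconte and Orban [19], among others.

Our answer has two parts, both for exact Hessians and for objectives that are bounded below and have a Lipschitz Hessian. For the gradient *at* the iterates, convergence itself can be lost. Theorem 4.1 gives the exact threshold: a lower bound $1/(j\log^4 j)$ on the $j$th successful weight suffices, and $1/(j\log^{4.01}j)$ does not.

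For the gradient *near* the iterates, nothing is lost. With globally minimized models and no lower bound on the weight, an iterate comes within $\mathcal O(\sqrt\epsilon)$ of an $\epsilon$-critical point in $\mathcal O(\epsilon^{-3/2})$ successful iterations. That point can be recovered without knowing $L$ (Theorem 3.5). The same holds for Lanczos steps when the gradient is Lipschitz continuous, and for the classical trust-region method with exact steps (Theorem 6.2). Thus the slow behaviour in [3, 6, 18] can be removed by changing only the termination test. To our knowledge, neither the threshold nor these bounds for the unmodified iterations were known.

Several ingredients are borrowed. Measuring the distance to a nearly stationary point is customary in nonsmooth optimization [11, 12]. The decrease of a Taylor model over a ball is used as a criticality measure in [7]. Our examples use Hermite interpolation as in [3, 6], and the coupling of two variables from the "Newton chain" of [18].

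Section 2 recalls the algorithm. Section 3 gives the bounds that need no lower bound on the weight. Section 4 establishes the convergence threshold, and §5 gives matching complexity lower bounds. Trust-region methods are treated in §6, and §7 concludes.

## 2 Cubic regularisation without a lower bound on the weight

### 2.1 The algorithmic framework

Throughout, $f\in C^2(\mathbb R^n)$ is bounded below and $f(x_0)-\inf f\le\Delta$. Using the labels of [5], we always assume

**AF.6** $\quad\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y$, where $L>0$.

It follows that

$$|f(x_k+s)-f(x_k)-q_k(s)|\le\tfrac16L\|s\|^3,\qquad \|g(x_k+s)-\nabla q_k(s)\|\le\tfrac12L\|s\|^2. \tag{2.1}$$

Only where stated, we also assume a Lipschitz continuous gradient:

**AF.4** $\quad\|H(x)\|\le\kappa_H$ for all $x$.

> **Algorithm 2.1: ARC.** Given $x_0$, $\sigma_0>0$, $\gamma_2\ge\gamma_1>1$ and $0<\eta_1\le\eta_2<1$, repeat for $k=0,1,\dots$ while $g_k\ne0$.
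>
> 1. Let $s_k$ minimize $m_k$ globally over a subspace $\mathcal L_k$ containing $g_k$.
> 2. Set $\pi_k=f(x_k)-m_k(s_k)$ and $\rho_k=[f(x_k)-f(x_k+s_k)]/\pi_k$.
> 3. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
> 4. Choose $\sigma_{k+1}$ in $(0,\sigma_k]$ if $\rho_k>\eta_2$ (a *very successful* iteration), in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k\le\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ otherwise.

We write $\mathcal S$ for the set of successful iterations. Only these lead to new gradients and Hessians. The steps are *exact* if $\mathcal L_k=\mathbb R^n$. They are *Lanczos steps* if $\mathcal L_k=\operatorname{span}\{g_k,H_kg_k,\dots,H_k^{t-1}g_k\}$ for some $t$ and the inner stopping rule of [5] holds:

**TC.s** $\quad\|\nabla m_k(s_k)\|\le\kappa_\theta\min(1,\|s_k\|)\|g_k\|$, where $\kappa_\theta\in(0,1)$.

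Let the columns of $Q_k$ be an orthonormal basis of $\mathcal L_k$. The step $p=s_k$ satisfies

$$Q_k^T(\nabla q_k(p)+\lambda p)=0,\qquad Q_k^TH_kQ_k+\lambda I\succeq0 \tag{2.2}$$

with $\lambda=\lambda_k:=\sigma_k\|s_k\|$ [4, Theorem 3.1]. A global minimizer $p$ of $q_k$ over $\{s\in\mathcal L_k:\|s\|\le r\}$ satisfies (2.2) with some $\lambda\ge0$ such that $\lambda(r-\|p\|)=0$ [8, §7.2]. In both cases,

$$-q_k(p)=\tfrac12p^T(H_k+\lambda I)p+\tfrac12\lambda\|p\|^2\ge\tfrac12\lambda\|p\|^2. \tag{2.3}$$

### 2.2 Some basic properties

The following facts are essentially in [5]. None of them uses (1.2).

**Lemma 2.1.** *Let $L_0=\max(\sigma_0,\gamma_2L)$. Then $\sigma_k\le L_0$ for all $k$, and $\mathcal S$ is infinite unless the algorithm terminates. Moreover,*

$$\sum_{k\in\mathcal S}\pi_k\le\frac\Delta{\eta_1},\qquad \pi_k\ge\tfrac16\sigma_k\|s_k\|^3,\qquad \pi_k\ge\frac{\|g_k\|}6\min\left(\frac{\|g_k\|}{\|H_k\|},\sqrt{\frac{\|g_k\|}{L_0}}\right). \tag{2.4}$$

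**Proof.** If $\sigma_k\ge L/2$, then (2.1) gives $\rho_k\ge1$, so $\sigma_{k+1}\le\sigma_k$. Otherwise $\sigma_{k+1}\le\gamma_2L$. This bounds $\sigma_k$, and so excludes an infinite run of unsuccessful iterations.

The first inequality in (2.4) follows by summing the decreases in $f$, and the second follows from (2.3). For the third, let $t$ denote the minimum on its right-hand side. The step $-tg_k/\|g_k\|$ decreases $m_k$ by at least $t\|g_k\|(1-\frac12-\frac13)$. □

To count unsuccessful iterations as well, one may impose the condition

$$\sigma_{k+1}\ge\gamma_3\sigma_k\quad\text{for all }k,\text{ with }\gamma_3\in(0,1], \tag{2.5}$$

which allows geometric decay. After $S$ successful and $U$ unsuccessful iterations, we then have $\sigma_0\gamma_3^S\gamma_1^U\le L_0$. Hence, as in [5, Theorem 2.1],

$$U\le\frac{S\log(1/\gamma_3)+\log(L_0/\sigma_0)}{\log\gamma_1}. \tag{2.6}$$

## 3 Complexity bounds that are independent of $\sigma_{\min}$

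Call $x$ **$(\epsilon,\delta)$-critical** if there is a $z$ with $\|z-x\|\le\delta$ and $\|g(z)\|\le\epsilon$. The usual notion is the case $\delta=0$.

### 3.1 Shortening the step

When $\sigma_k$ is small, a long step can produce little decrease and still create a large gradient. We therefore examine a shorter step, which the algorithm never takes. For $r>0$, let $p_k(r)=s_k$ if $\|s_k\|\le r$. Otherwise let $p_k(r)$ be a global minimizer of $q_k$ over $\{s\in\mathcal L_k:\|s\|\le r\}$.

A Lanczos subspace was built for $s_k$, and it is not obvious that it is adequate for $p_k(r)$. The next lemma shows that the accuracy required by TC.s is inherited.

**Lemma 3.1.** *For a Lanczos step and any $r>0$, the component of $\nabla q_k(p_k(r))$ orthogonal to $\mathcal L_k$ has norm at most $\kappa_\theta r\|g_k\|$.*

**Proof.** For $s_k$ this component is $\nabla m_k(s_k)$. So the claim follows from TC.s if $\|s_k\|\le r$.

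Suppose that $\|s_k\|>r$. Let $t=\dim\mathcal L_k$, and use the Lanczos basis (see [14]). Then

$$g_k=\|g_k\|Q_ke_1,\qquad H_kQ_k=Q_kT+we_t^T,\qquad w\perp\mathcal L_k,$$

where $T$ is tridiagonal with positive off-diagonal entries $b_1,\dots,b_{t-1}$. Denote its eigenvalues by $\theta_1\le\dots\le\theta_t$. No eigenvector of $T$ is orthogonal to $e_1$. Hence (2.2) forces $\lambda>-\theta_1$ and $p=Q_ku(\lambda)$, where

$$u(\lambda)=-\|g_k\|(T+\lambda I)^{-1}e_1 .$$

The orthogonal component of $\nabla q_k(p)$ is $(e_t^Tu(\lambda))w$. By Cramer's rule, its norm is

$$\omega(\lambda)=\frac{\|g_k\|\,\|w\|\,b_1\cdots b_{t-1}}{\prod_i(\theta_i+\lambda)} .$$

Since $\|u(\lambda)\|$ is decreasing, the multiplier $\lambda$ of $p_k(r)$ exceeds $\lambda_k$. All the ratios $c_i=(\theta_i+\lambda_k)/(\theta_i+\lambda)$ therefore lie in $[c_1,1]$. It follows that $\omega(\lambda)\le c_1\omega(\lambda_k)$. Expanding in eigenvectors also gives $\|u(\lambda)\|\ge c_1\|s_k\|$. Thus, by TC.s,

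$$\omega(\lambda)\le\|u(\lambda)\|\,\frac{\omega(\lambda_k)}{\|s_k\|}\le\kappa_\theta r\|g_k\| .\qquad\square$$

For the rest of this section we assume one of two settings, and define $r_\epsilon$ accordingly:

$$r_\epsilon=\begin{cases}\sqrt{\epsilon/(8L_0)}&\text{for exact steps},\\[4pt] \min\left\{\sqrt{\epsilon/(8L_0)},\ (\epsilon/(96\kappa_H))^{1/3},\ 1/8\right\}&\text{for Lanczos steps under AF.4.}\end{cases} \tag{3.1}$$

The two values coincide for all sufficiently small $\epsilon$.

**Lemma 3.2.** *If $0<r\le r_\epsilon$ and $\pi_k\le\epsilon r/4$, then*

$$\|\nabla q_k(p_k(r))\|\le\tfrac34\epsilon\qquad\text{and}\qquad\|g(x_k+p_k(r))\|\le\epsilon .$$

**Proof.** Write $p=p_k(r)$. By (2.2), the component of $\nabla q_k(p)$ in $\mathcal L_k$ has norm $\lambda\|p\|$. If $p=s_k$, this is at most $L_0r^2$. Otherwise, since $s_k$ minimizes $m_k$ over $\mathcal L_k$, (2.3) and complementarity give

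$$\pi_k\ge f(x_k)-m_k(p)\ge\tfrac12\lambda r^2-\tfrac13L_0r^3 .$$

In both cases,

$$\lambda\|p\|\le\frac{2\pi_k}r+L_0r^2\le\frac\epsilon2+\frac\epsilon8 .$$

For exact steps there is no orthogonal component. For Lanczos steps, the last inequality in (2.4) shows that either $\|g_k\|^2\le\frac32\kappa_H\epsilon r$ or $\|g_k\|^{3/2}\le\frac32\epsilon r\sqrt{L_0}\le\epsilon^{3/2}$. By (3.1), each alternative implies $r\|g_k\|\le\epsilon/8$. Lemma 3.1 now gives the first claim. The second follows from (2.1), since $\frac12Lr^2\le\epsilon/16$. □

**Corollary 3.3.** *Use exact steps, or Lanczos steps under AF.4. For any $\epsilon,\delta>0$, the total number of successful iterations at which $x_k$ is not $(\epsilon,\delta)$-critical is at most*

$$\frac{4\Delta}{\eta_1\,\epsilon\,\min(\delta,r_\epsilon)} . \tag{3.2}$$

**Proof.** Apply Lemma 3.2 with $r=\min(\delta,r_\epsilon)$. Each such iteration has $\pi_k>\epsilon r/4$, and (2.4) bounds their number. □

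In particular, in an infinite run the distance from $x_k$ to $\{z:\|g(z)\|\le\epsilon\}$ tends to zero for every $\epsilon>0$.

The bound for negative curvature in [5, Corollary 5.4] does not need (1.2) either. If $Q_k^TH_kQ_k$ has an eigenvalue below $-\epsilon$, then $\sigma_k\|s_k\|>\epsilon$ by (2.2). So (2.4) gives $\pi_k\ge\epsilon^3/(6L_0^2)$.

### 3.2 Recovering an approximate critical point

If $L$ is unknown, we do not know which shortened step to try. The following test finds one with few gradient evaluations. It does not influence the iterates or the weights.

> **Algorithm 3.1: Termination test.** Start with a threshold $\tau=\tau_0\in(0,\infty]$. Whenever iteration $k$ supplies a candidate $p$ with $\|\nabla q_k(p)\|\le\frac34\epsilon$ and $\|p\|\le\tau$, evaluate $g(x_k+p)$. If its norm is at most $\epsilon$, stop and return $x_k+p$. Otherwise the test *fails*, and $\tau$ is reset to $\|p\|/2$.

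Write $\log_2^+t=\max(0,\log_2t)$.

**Lemma 3.4.** *Let $\hat r=\sqrt{\epsilon/(8L)}$. Any candidate with $\|\nabla q_k(p)\|\le\frac34\epsilon$ and $\|p\|\le\min(\tau_0,\hat r)$ causes termination. If all tested candidates have norm at most $M$, then at most $\log_2^+(M/\hat r)$ tests fail.*

**Proof.** By (2.1), a failed test has $\frac12L\|p\|^2>\epsilon/4$, that is, $\|p\|>2\hat r$. Thus $\tau\ge\min(\tau_0,\hat r)$ at all times, and the first claim follows. The candidate in the $i$th failed test satisfies $2\hat r<\|p\|\le2^{1-i}M$, which gives the second. □

**Theorem 3.5.** *Use exact steps, or Lanczos steps under AF.4. Run Algorithm 3.1 with $\tau_0=\infty$, supplying the candidate $p_k(4\pi_k/\epsilon)$ at each successful iteration. Let*

$$N=\frac{4\Delta}{\eta_1\epsilon\,r_\epsilon}.$$

*Then a point with gradient norm at most $\epsilon$ is found within $N+1$ successful iterations and $1+\log_2^+N$ extra gradient evaluations. For exact steps, and for Lanczos steps when $\epsilon$ is small enough,*

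$$N=\frac{8\sqrt2}{\eta_1}\,\Delta\sqrt{L_0}\;\epsilon^{-3/2}.$$

*Under (2.5), the number of unsuccessful iterations is bounded by (2.6).*

**Proof.** Let $k\in\mathcal S$ and $r=4\pi_k/\epsilon$. If $r\le r_\epsilon$, then the method stops by Lemmas 3.2 and 3.4, because $r_\epsilon\le\hat r$. So every successful iteration before the last has $\pi_k>\epsilon r_\epsilon/4$. By (2.4) there are at most $N$ of these.

Also by (2.4), every candidate has norm at most $4\Delta/(\eta_1\epsilon)=Nr_\epsilon\le N\hat r$. Lemma 3.4 now bounds the number of failed tests. □

For Lanczos steps, the candidate and its model gradient are obtained from the stored Lanczos data. No further Hessian-vector products are needed.

A large $\sigma_0$ is harmless if very successful iterations multiply the weight by at most some $\gamma<1$. The proof of Lemma 2.1 then shows that $\sigma_k\le\gamma_2L$ after $\mathcal O(1+\log_2^+(\sigma_0/L))$ iterations. From then on, the arguments above apply with $L_0=\gamma_2L$. With exact steps and (2.5), the total number of evaluations is thus $\mathcal O(\Delta\sqrt L\,\epsilon^{-3/2})$ plus additive logarithmic terms. This matches the lower bound of [2] in $\Delta$, $L$ and $\epsilon$.

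## 4 How fast may the weight tend to zero?

We now return to the gradient at the iterates themselves. Assumption AF.4 is not made in this section.

**Theorem 4.1.** *Let $\mu_1\ge\mu_2\ge\dots>0$, and consider the series*

$$\sum_{j\ge1}\left(\frac{\mu_j}{j^3}\right)^{1/4}. \tag{4.1}$$

*i) Suppose that (4.1) diverges, and that the weight at the $j$th successful iteration is at least $\mu_j$ for every $j$. Then Algorithm 2.1 either terminates or has $\liminf_k\|g_k\|=0$.*

*ii) Suppose that (4.1) converges. Then there is an $f\in C^\infty(\mathbb R^2)$, bounded below and satisfying AF.6, on which Algorithm 2.1 with exact steps and $\sigma_k=\mu_{k+1}$ has $\rho_k\ge1$, $H_k\succ0$ and $\|g_k\|\ge1$ for every $k$.*

The sequence $\mu_j=1/(j\log^q(j+1))$, $q\ge0$, falls under i) exactly when $q\le4$. Every geometrically decaying sequence falls under ii), so (2.5) alone does not ensure convergence.

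The threshold reflects two competing costs. A gradient can persist only if the Hessian grows. The Hessian can grow only if the iterates travel, and the cubic term charges for travel.

### 4.1 Convergence above the threshold

**Proof of Theorem 4.1 i).** Suppose that the run is infinite and that $\|g_k\|\ge\epsilon>0$ for all large $k$. Let $k_1<k_2<\dots$ be the successful iterations, and set

$$X_j=1+\sum_{i<j}\|s_{k_i}\| .$$

By AF.6, $\|H_{k_j}\|\le\max(\|H_0\|,L)X_j$. Since $X_j\ge1$, the last inequality in (2.4) gives $\pi_{k_j}\ge c/X_j$ for some $c>0$ and all large $j$. The other two inequalities in (2.4) then yield

$$\sum_j\frac1{X_j}<\infty,\qquad\sum_j\mu_j\|s_{k_j}\|^3<\infty. \tag{4.2}$$

Put $b_1=\mu_1^{1/3}$ and $b_{i+1}=\mu_i^{1/3}\|s_{k_i}\|$. As $\mu_j$ is nonincreasing, $\mu_j^{1/3}X_j\le b_1+\dots+b_j$. Hardy's inequality [16, Theorem 326] and (4.2) give

$$\sum_j\frac{\mu_jX_j^3}{j^3}\le\sum_j\left(\frac{b_1+\dots+b_j}j\right)^3\le\frac{27}8\sum_jb_j^3<\infty .$$

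By Hölder's inequality,

$$\sum_j\left(\frac{\mu_j}{j^3}\right)^{1/4}\le\left(\sum_j\frac{\mu_jX_j^3}{j^3}\right)^{1/4}\left(\sum_j\frac1{X_j}\right)^{3/4}<\infty,$$

a contradiction. □

### 4.2 A family of examples

Write points of $\mathbb R^2$ as $(t,y)$. Let $K\le\infty$. For $0\le k<K$, suppose we are given weights $\sigma_k\ge0$ and lengths $\ell_k\ge4$. Put $t_0=0$, $t_{k+1}=t_k+\ell_k$ and $x_k=(t_k,0)$.

Let $A(t,y)\ge0$ be smooth with bounded third derivatives. Assume that $A$ and $\nabla A$ vanish on the line $y=0$, and that $\nabla^2A(x_k)=\operatorname{diag}(0,a_k)$ with $a_k>0$. Define

$$h_k=\frac2{a_k\ell_k^2},\qquad\phi_k=\frac1{a_k}+\sigma_k\ell_k^3,$$

$$W_k(u,y)=-(h_k\ell_k+\sigma_k\ell_k^2)u+\tfrac12h_ku^2+\Big(\frac u{\ell_k}-1\Big)y .$$

Fix smooth functions $\chi,\zeta:\mathbb R\to[0,1]$ such that $\chi=1$ on $[-\frac12,\frac12]$, $\chi=0$ outside $(-1,1)$, $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[3,\infty)$. Set

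$$f(t,y)=A(t,y)+\sum_{k<K}\Big[\chi(t-t_k)\chi(y)W_k(t-t_k,y)-\phi_k\zeta(t-t_k)\Big]. \tag{4.3}$$

**Lemma 4.2.** *Suppose that $\Phi=\sum_{k<K}\phi_k<\infty$. Then $f$ is smooth, $f(x_0)=0$, and*

$$f(t,y)\ge A(t,y)-\tfrac54\min(|y|,1)-2\Phi. \tag{4.4}$$

*The second and third derivatives of $f-A$ are bounded by an absolute constant times $1+\sup_k\phi_k$. For each $k<K$, we have $H_k\succ0$ and $\|g_k\|\ge1$. The global minimizer of $m_k$ is $x_{k+1}-x_k$, and $\rho_k\ge1$.*

**Proof.** The $k$th summand in (4.3) is constant for $t\le t_k-1$ and for $t\ge t_k+3$. Since $\ell_k\ge4$, at most one summand varies at any point. The coefficients of $W_k$ satisfy

$$h_k\ell_k+\sigma_k\ell_k^2\le\tfrac12\phi_k,\qquad h_k\le\tfrac18\phi_k,\qquad 1/\ell_k\le\tfrac14 .$$

These observations give the derivative bounds and (4.4).

At $x_k$ we have

$$g_k=-\begin{pmatrix}h_k\ell_k+\sigma_k\ell_k^2\\1\end{pmatrix},\qquad H_k=\begin{pmatrix}h_k&1/\ell_k\\1/\ell_k&a_k\end{pmatrix},\qquad\det H_k=\frac1{\ell_k^2}>0 .$$

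Thus $m_k$ is strictly convex. Its gradient vanishes at $s_k=(\ell_k,0)$. Finally,

$$f(x_k)-f(x_{k+1})=\phi_k=-q_k(s_k)\ge\pi_k .\qquad\square$$

### 4.3 Failure below the threshold

**Proof of Theorem 4.1 ii).** Take $K=\infty$ and

$$A(t,y)=\tfrac12y^2\sqrt{1+t^2+y^2}.$$

This is the restriction to $v=1$ of $\frac12y^2\sqrt{v^2+t^2+y^2}$, which is positively homogeneous of degree three and smooth away from the origin. Its third derivatives are therefore bounded. We have $a_k=\sqrt{1+t_k^2}$.

Let $w_j=(\mu_j/j^3)^{1/4}$, and choose

$$\sigma_{j-1}=\mu_j,\qquad \ell_{j-1}=\max\left(4,\frac1{jw_j}\right),\qquad j\ge1.$$

The sequence $w_j$ is nonincreasing and summable, so $jw_j\to0$. For all large $j$ we therefore have $\ell_{j-1}=1/(jw_j)$ and $\sigma_{j-1}\ell_{j-1}^3=w_j$. Moreover,

$$a_j\ge t_j\ge\sum_{i=\lceil j/2\rceil}^j\frac1{iw_i}\ge\frac1{2w_{\lceil j/2\rceil}} .$$

Both terms of $\phi_k$ are thus summable, and Lemma 4.2 applies. Every iteration is very successful, so the prescribed nonincreasing weights are admissible. □

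Two variables are necessary for such an example. When $n=1$, (2.2) gives $\pi_k\ge\frac12|g_k||s_k|$. On successful iterations, (2.1) gives $|g_{k+1}|\le\frac32L_0s_k^2$. Together these yield an $\mathcal O(\epsilon^{-3/2})$ bound on successful iterations without (1.2).

## 5 Sharpness of the complexity bounds

The same family shows that (3.2) cannot be improved.

**Theorem 5.1.** *There is an absolute constant $C\ge1$ with the following property. Let $\sigma_0\ge\sigma_1\ge\dots>0$, $L\ge C\sigma_0$, $\epsilon>0$ and $0<\delta\le\sqrt{\epsilon/L}$, and let $K\geq1$ be an integer. Then some $f\in C^\infty(\mathbb R^2)$ satisfies AF.6, AF.4 with $\kappa_H=C\epsilon/\delta$, and*

$$f(x_0)-\inf f\le C\Big(K\epsilon\delta+(\epsilon/L)^{3/2}\sum_{k<K}\sigma_k\Big). \tag{5.1}$$

*On this function, ARC with exact steps and these weights has $K$ very successful iterations, and none of $x_0,\dots,x_{K-1}$ is $(\epsilon,\delta)$-critical.*

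**Proof.** First construct $\bar f$ from (4.3), using $\ell_k=4$, $A=\frac12ay^2$ with $a\ge1$, and weights $\bar\sigma_k\le1$. Then $\phi_k=1/a+64\bar\sigma_k\le65$. So the Hessian of $\bar f$ has norm $\mathcal O(a)$, and it has an absolute Lipschitz constant $C_0$, which we may take to be at least $8$. Since $\frac12ay^2-\frac54|y|\ge-1/a$, (4.4) gives $\inf\bar f\ge-3\Phi$.

Within distance $1/(4a)$ of $(t_k,0)$, for $k<K$,

$$\frac{\partial\bar f}{\partial y}=ay+\frac{t-t_k}4-1<-\frac12 .$$

Now set

$$\xi=\sqrt{2C_0\epsilon/L},\qquad a=\frac\xi{4\delta},\qquad\bar\sigma_k=\frac{C_0\sigma_k}L,\qquad f(x)=2\epsilon\xi\,\bar f(x/\xi).$$

Here $a\ge1$, and $\bar\sigma_k\le1$ provided $C\ge C_0$. The rescaling turns the run on $\bar f$ with weights $\bar\sigma_k$ into a run on $f$ with weights $\sigma_k$.

The Hessian of $f$ is $L$-Lipschitz and has norm $\mathcal O(\epsilon/\delta)$. The gradient norm exceeds $\epsilon$ within distance $\delta$ of each of the first $K$ iterates. Finally, $f(x_0)-\inf f\le6\epsilon\xi\Phi$, which gives (5.1). □

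Both first-order bounds of [5] and our Corollary 3.3 are now cases of one sharp formula.

**Corollary 5.2.** *Use exact steps, and set $\sigma_{k+1}=\max(\gamma\sigma_k,\sigma_{\min})$ on very successful iterations, where $0<\gamma<1$ and $0\le\sigma_{\min}\le\sigma_0$. Suppose that*

$$L\ge C'\sigma_0,\qquad C'\sqrt{\epsilon L}\le\kappa_H\le\infty,\qquad\Delta\ge C'\epsilon^{3/2}/\sqrt L,\qquad0\le\delta\le\sqrt{\epsilon/L},$$

*where $C'$ is a sufficiently large constant depending only on $\gamma$. Over all $n$ and all $f$ with these constants, the worst-case number of successful iterations before an $(\epsilon,\delta)$-critical iterate is*

$$\Theta\left(\frac\Delta{\epsilon D}\right),\qquad D=\max\left\{\delta,\ \frac\epsilon{\kappa_H},\ \frac{\sigma_{\min}\sqrt\epsilon}{L^{3/2}}\right\}.$$

*The implied constants depend only on $\eta_1,\gamma,\gamma_2$. If $D=0$, there is no finite bound.*

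**Proof.** We have $L_0=\gamma_2L$ and $D\le\sqrt{\epsilon/L}$. If $D=\delta>0$, the upper bound is Corollary 3.3. If $D=\epsilon/\kappa_H>0$, it follows from the first and last inequalities in (2.4).

For the remaining case, (2.1) and (2.2) give $\|g_{k+1}\|\le\frac32L_0\|s_k\|^2$ for $k\in\mathcal S$. Hence, by (2.4),

$$\pi_k\ge\tfrac1{12}\sigma_k(\epsilon/L_0)^{3/2}\quad\text{whenever }k\in\mathcal S\text{ and }\|g_{k+1}\|>\epsilon. \tag{5.2}$$

Summing (5.2) gives the upper bound.

For the lower bound, apply Theorem 5.1 with $\sigma_k=\max(\gamma^k\sigma_0,\sigma_{\min})$ and with $\delta$ replaced by $\max(D,C\epsilon/\kappa_H)\le CD$. Since $\sum_{k<K}\sigma_k\le K\sigma_{\min}+\sigma_0/(1-\gamma)$, the right-hand side of (5.1) is $\mathcal O(K\epsilon D+\epsilon^{3/2}/\sqrt L)$. This is at most $\Delta$ for some $K$ of order $\Delta/(\epsilon D)$. If $D=0$, take the distance in Theorem 5.1 arbitrarily small. □

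Decaying lower bounds can be treated in the same way. Fix $L\ge C\sigma_0$ and $\Delta$, use exact steps, and let $\mu_j=\sigma_0j^{-p}$ with $0\le p<1$. Summing (5.2), and letting $\delta\to0$ in Theorem 5.1, shows that reaching $\|g_k\|\le\epsilon$ takes $\Theta(\epsilon^{-3/(2(1-p))})$ successful iterations in the worst case.

**Approximate Hessians.** In [5], $H_k$ may be replaced by a matrix $B_k$ with $\|(H_k-B_k)s_k\|=\mathcal O(\|s_k\|^2)$. This condition is not enough for Corollary 3.3. To see this, take $\ell_k=4$, $a_k=K$ and $\sigma_k=2^{-k}$ in (4.3), but omit the term $A$. Use $B_k=H_k+\operatorname{diag}(0,K)$.

The models and steps are those of Lemma 4.2, and $(H_k-B_k)s_k=0$. Both $L$ and $\Delta$ are bounded independently of $K$. Yet $\partial f/\partial y\le-\frac78$ within distance $\frac12$ of each of the first $K$ iterates.

## 6 The classical trust-region method

The Newton trust-region method [8] also lacks a minimum amount of regularisation, and it behaves in the same way. Its step approximately minimizes $q_k$ subject to $\|s\|\le R_k$. In this section $\pi_k=-q_k(s_k)$, and $\rho_k$ and acceptance are as in Algorithm 2.1. Given $0<\beta_1\le\beta_2<1\le\beta_3$, the radius is updated by

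$$R_{k+1}\in\begin{cases}[R_k,\beta_3R_k]&\text{if }\rho_k\ge\eta_2,\\ [\beta_1R_k,R_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\beta_1R_k,\beta_2R_k]&\text{otherwise.}\end{cases}$$

Without AF.4, this method can fail. Take the function $A$ of §4.3, with $\sigma_k=0$ and $\ell_k=R_k=4\beta_3^k$ for some $\beta_3>1$. Then $\Phi<\infty$. By Lemma 4.2, every step is a Newton step with $\rho_k=1$, and $\|g_k\|\ge1$ forever.

We define candidates for Algorithm 3.1 for two kinds of step.

**Exact steps.** If $r=4\pi_k/\epsilon\le R_k$, the candidate $p$ is a global minimizer of $q_k$ over $\|s\|\le r$. By (2.2) and (2.3), $\|\nabla q_k(p)\|\le2\pi_k/r=\epsilon/2$.

**Steihaug–Toint steps** [22, 23]. Conjugate gradients generate iterates $z_0=0,z_1,\dots$ with model gradients $v_i=\nabla q_k(z_i)$. The process moves to the boundary and stops if it meets nonpositive curvature or would leave the region. It also stops at $z_i$, $i\ge1$, if $\|v_i\|$ meets a tolerance. We require this tolerance to be at most $\|g_k\|^{3/2}$, as in the usual choice $\min(\frac12,\|g_k\|^{1/2})\|g_k\|$.

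Following Hestenes and Stiefel [17], put

$$\nu_i=\Big(\sum_{j\le i}\|v_j\|^{-2}\Big)^{-1/2},\qquad\bar z_i=\nu_i^2\sum_{j\le i}\frac{z_j}{\|v_j\|^2},$$

with $\nu_i=0$ and $\bar z_i=z_i$ if $v_i=0$. The point $\bar z_i$ is a convex combination of $z_0,\dots,z_i$. As the $v_j$ are orthogonal, $\|\nabla q_k(\bar z_i)\|=\nu_i$. The candidate is the first $\bar z_i$ with $\nu_i\le\epsilon/2$, if there is one.

Set $\bar r=\infty$ for exact steps, and $\bar r=\epsilon^{1/3}/(2\kappa_H)$ for Steihaug–Toint steps under AF.4.

**Lemma 6.1.** *In either setting, if $0<r\le\min(R_k,\bar r)$ and $\pi_k\le\epsilon r/4$, then there is a candidate, and its norm is at most $r$.*

**Proof.** This is immediate for exact steps. For Steihaug–Toint steps, suppose that the conclusion fails. Let $i$ be the largest index such that $z_0,\dots,z_i$ are generated and all have norm less than $r$. Then $\nu_j>\epsilon/2$ for all $j\le i$.

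If the tolerance is met at $z_i$, then $\|g_k\|^{3/2}\ge\|v_i\|\ge\nu_i>\epsilon/2$. The first conjugate gradient step then gives

$$\pi_k\ge\frac{\|g_k\|^2}{2\kappa_H}>\frac{\epsilon\bar r}4,$$

a contradiction.

Otherwise the next point on the path has norm at least $r$. The search direction at $z_j$ is $-\|v_j\|^2\sum_{l\le j}v_l/\|v_l\|^2$. By orthogonality, the initial slope of $q_k$ per unit length in this direction is $-\nu_j$. No segment passes a minimizer along its line, so each decreases $q_k$ by at least $\nu_j/2$ times its length. The segments starting at $z_0,\dots,z_i$ have total length at least $r$, and later segments do not increase $q_k$. Hence $\pi_k>\epsilon r/4$, again a contradiction. □

**Theorem 6.2.** *Use exact steps, or the above Steihaug–Toint steps under AF.4. Run Algorithm 3.1 with $\tau_0=R_0$, supplying the candidate at every iteration that has one. Let*

$$r_*=\min\left\{R_0,\ \sqrt{\frac{(1-\eta_2)\epsilon}{8L}},\ \bar r\right\},\qquad N_*=\frac{4\Delta}{\eta_1\beta_1\epsilon\,r_*}.$$

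*Then a point with gradient norm at most $\epsilon$ is found. Before the final iteration, there are at most $N_*$ successful iterations and at most*

$$\frac{N_*\log\beta_3+\log(R_0/(\beta_1r_*))}{\log(1/\beta_2)}$$

*unsuccessful ones. At most $1+\log_2^+(R_0\sqrt{8L/\epsilon})$ extra gradients are evaluated.*

**Proof.** By Lemmas 3.4 and 6.1, every iteration at which the method does not stop satisfies

$$\pi_k>\tfrac14\epsilon\min(R_k,r_*).$$

If $R_k\le r_*$ at such an iteration, (2.1) gives

$$1-\rho_k\le\frac{2LR_k^2}{3\epsilon}\le1-\eta_2,$$

so the radius does not decrease. By induction, $R_k\ge\beta_1r_*$ throughout.

Each successful iteration before the last therefore reduces $f$ by more than $\eta_1\epsilon\beta_1r_*/4$, which gives the bound $N_*$. After $S$ successful and $U$ unsuccessful iterations we have $\beta_1r_*\le R_0\beta_3^S\beta_2^U$, which bounds $U$. The number of tests is bounded by Lemma 3.4 with $M=R_0$. □

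For small $\epsilon$, the total is $\mathcal O(\Delta\sqrt L\,\epsilon^{-3/2})$, with a constant that depends only on $\eta_1,\eta_2,\beta_1,\beta_2,\beta_3$. This is consistent with the lower bounds in [3, 6, 18]. Those concern the method's own trial points, whereas the point returned here need not be one of them.

## 7 Conclusions

For ARC with exact Hessians, on objectives that are bounded below and have a Lipschitz Hessian, a lower bound on the weight controls the gradient at the iterates. The series (4.1) decides whether a decaying lower bound guarantees convergence, and Corollary 5.2 gives the cost of a small constant one. No lower bound is needed to come close to an approximate critical point at the optimal rate. With exact steps, a termination test recovers such a point for both ARC and the classical trust-region method.

Our complexity bounds for Lanczos and Steihaug–Toint steps also assume a Lipschitz continuous gradient. We have not determined whether that assumption can be removed. Nor have we identified the weakest accuracy condition on approximate Hessians that preserves Corollary 3.3.
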